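# Energy design for rank in protein docking: a factor linear in the number of parameters is attainable and nearly optimal

Claude

*Autonomous unpublished manuscript*

Docking energies are judged by the rank they give to the native complex, but they are trained by minimizing slack variables. We determine, nearly exactly, how well the rank itself can be optimized in polynomial time in the worst case, for a single potential that is linear in $d$ parameters. If some potential leaves at most $k_i$ false positives for complex $i$, and these bounds are given, an algorithm finds one that leaves at most $33dk_i$ for all $i$ simultaneously. Our main result is that the exponent of $d$ cannot be lowered unless P = NP. For every $\varepsilon>0$, given explicit lists of decoys, it is NP-hard to distinguish two situations. In the first, some potential ranks every native first or second. In the second, every potential ranks the native below position $d^{1-\varepsilon}$ in all but an $\varepsilon$ fraction of the complexes. It follows that the minimum number of violated strict linear inequalities in $d$ unknowns is NP-hard to approximate within $d^{1-\varepsilon}$, nearly matching the known factor $d+1$. The hard training sets are artificial, and $d$ grows with their size. The proof does not use the PCP theorem.

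## INTRODUCTION

A docking program proposes many geometries for a pair of proteins and sorts them by an energy. Only the first few are refined or tested in the laboratory. The quantity that matters is therefore the number of wrong geometries that score at least as well as the correct one. Benchmarks report this quantity, as the number of complexes solved within the top 1, 10 or 100 predictions.

Ravikant and Elber [1] trained a potential against an exhaustive enumeration of rigid transformations. No parameter vector could be expected to satisfy all their inequalities, so they minimized a sum of slack variables, in an extension of the structural support vector machine [2]. They stressed that the ranking was their real objective, and they set it aside because counting violations is NP-hard [3].

That hardness result leaves the important question open. A user who could have had the native in second place would often accept tenth place. If a potential with very good ranks exists, how good a potential can be found efficiently?

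### General considerations for optimizing a rank

Slack minimization does not answer this question. Take one parameter $w$, with $N$ decoys that require $w>0$ and one that requires $-(N+1)w>0$. With unit distance weights and a slack for each decoy, the objective is

$$\tfrac12w^2+C\left[N(1-w)_++\big(1+(N+1)w\big)_+\right].$$

It is convex and its derivative at zero is $C>0$. Its minimizer is therefore negative and has $N$ false positives, whereas $w=1$ has one. Better surrogates for the top of a list have been studied [4], as have list predictors under a margin assumption [5]. We assume no margin.

The closest earlier work concerns the total number of violated inequalities in $d$ unknowns. It can be approximated within a factor $d+1$ [6]. Hardness of approximation was established by Arora, Babai, Stern and Sweedyk [7] and by Amaldi and Kann [6]. The strongest factors known to us are of the form $2^{\log^{1-o(1)}d}$, obtained through label cover [8], and they are smaller than every power of $d$. It is also hard to classify much more than half of a labeled sample by a halfspace when almost all of it can be classified [9,10]. These results leave room for an algorithm that loses only $d^{0.01}$.

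We show that there is no such algorithm unless P = NP. The loss must be $d^{1-o(1)}$, even when every native can be placed first or second, and even if we ask for success on only a small fraction of the training set. We also show that a loss of order $d$ can be guaranteed for each complex separately, with or without clustering of the predictions.

The hardness proof rests on a small linear system that tries to follow a satisfying assignment of a Boolean formula, one bit at a time. A fractional solution may follow several assignments at once. While it follows only a few, fingerprints keep them apart, and each must really satisfy the formula. For an unsatisfiable formula the solution is therefore forced to spread over many partial assignments. We convert this spreading into false positives while spending few parameters on each.

Several ingredients are borrowed. Polynomial fingerprints and consistency of local marginals are standard. The counting lemma of Appendix A is the folded Reed–Solomon argument of Guruswami and Rudra [11], used for expansion as in Ref. 12. Self-composition, and the use of a tiny variable to obtain strict inequalities, follow Ref. 7. Barto and Kozik [13] showed that gaps for short lists can be proved without the PCP theorem. We also recall a 2026 announcement of polynomial-factor hardness for the closest vector problem through Reed–Solomon codes [14], which suggested trying a direct encoding. We use no result from the last two works.

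We first define the energy and the rank, and then give the algorithm. The hardness theorem follows under Results. Three short arguments are placed in the appendices.

## FUNCTIONAL FORM FOR THE ENERGY AND THE RANK

The training set has $n$ complexes. Complex $i$ has a native transformation $\tau_i$ and a finite set of decoys, which excludes transformations accepted as near native. The score of a transformation is $w\cdot f(\tau)$, where $w\in\mathbb R^d$ and $f(\tau)$ is a vector of interface properties, such as contact counts. Higher scores are better. A decoy $\tau$ contributes the inequality

$$a\cdot w>0,\qquad a=f(\tau_i)-f(\tau). \tag{1}$$

We take the vectors $a$ to be integral, with entries at most $2^b$ in absolute value. Different decoys may have the same vector.

A decoy is a *false positive* if Eq. (1) fails, so ties count against the native. We write $F_i(w)$ for the number of false positives of complex $i$. The rank of its native is $1+F_i(w)$.

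Predictions are often clustered with respect to a metric on the transformations. *Greedy clustering at threshold $\rho$* scans the false positives in order of decreasing score. It opens a new cluster at each one that is farther than $\rho$ from all earlier centers. For $\rho=0$ the number of clusters is $F_i(w)$.

## ALGORITHM TO DETERMINE POTENTIAL PARAMETERS

### Algorithm description

A violated inequality cannot simply be added as a constraint, because the best potential may violate it too. Suppose, however, that the current potential violates many inequalities of one complex, and that the best potential violates only a few of those. A suitable positive combination of them is then safe to add.

Such a combination is an approximate centerpoint, and Cherapanamjeri [15] showed how to compute one of depth $\Omega(1/d)$ in polynomial time. We use an elementary version of the leverage-reducing reweighting of Cohen *et al.* [16], together with the ellipsoid method [17]. Let $R$ be the least power of two that is at least $1+(1+\sqrt d\,2^b)\sqrt d\,d!\,2^{bd}$.

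**Algorithm for learning from ranks**

1. **Input:** the complexes, a threshold $\rho\ge0$, and integers $k_1,\dots,k_n\ge0$.
2. Start the ellipsoid method with the ball of radius $R$ about the origin.
3. Dock all complexes with the current center $w$, and cluster the false positives greedily.
4. If every complex $i$ has at most $33dk_i$ clusters, **output** $w$.
5. Otherwise choose a complex with more clusters and put $k=k_i$. Let $a_1,\dots,a_m$ be the vectors of its first $m=33dk+1$ centers. Set all weights $\theta_j=1$.
6. If $k\ge1$, define
$$H=R^{-2}I+\sum_j\theta_j^2a_ja_j^T,\qquad \ell_j=\theta_j^2\,a_j^TH^{-1}a_j .$$
While some $\ell_j>1/(8k)$, halve that $\theta_j$ and recompute.
7. Put $c=\sum_j\theta_ja_j$. Cut the ellipsoid with $c\cdot w'\ge c\cdot w$ and return to step 3.

### Algorithm convergence

**Theorem 1.** *Suppose that for some $w^*$ no complex $i$ has more than $k_i$ false positives at mutual distances greater than $\rho$. Then the algorithm returns a vector for which every complex $i$ has at most $33dk_i$ clusters of false positives. It uses $O(d^3(b+\log 2d))$ rounds of docking. The remaining work is polynomial in $n$, $d$, $b$ and $\max_i k_i$.*

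For $\rho=0$ the hypothesis is $F_i(w^*)\le k_i$ and the conclusion is $F_i(w)\le33dk_i$. For $\rho>0$ the hypothesis holds whenever greedy clustering for $w^*$ at threshold $\rho/2$ gives at most $k_i$ clusters.

*Proof.* Call a decoy *good* if $w^*$ satisfies its inequality. The system $a\cdot w\ge1$ over all good decoys is feasible. By Cramer's rule it has a solution with coordinates at most $d!\,2^{bd}$ in absolute value. Multiply this solution by $1+\sqrt d\,2^b$ and let $\mathcal B$ be the unit ball around the result. Every $w'\in\mathcal B$ satisfies $|w'|\le R$, and $a\cdot w'\ge1$ for all good decoys.

Step 6 takes polynomial time. Indeed $\ell_j\le\theta_j^2|a_j|^2R^2$, so each weight is halved only $O(\log(kR))$ times.

*Claim.* In step 7, $c\cdot w\le0<c\cdot w'$ for every $w'\in\mathcal B$.

*Proof of claim.* The first inequality holds because the $a_j$ are false positives of $w$. The centers are at mutual distances greater than $\rho$, so at most $k$ of them are not good. This settles the case $k=0$.

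Let $k\ge1$. Halving a weight decreases $H$ in the positive semidefinite order. It therefore leaves its own $\ell_j$ above $1/(32k)$ and does not decrease any other. Since $\sum_j\ell_j\le d$, at most $32dk$ weights ever change. More than $k$ weights remain equal to 1, so some good center has weight 1.

Put $v_j=\theta_ja_j\cdot w'$, $v=\max_j|v_j|$ and $V=\sum_j|v_j|$. Then $V\ge v\ge1$. By the Cauchy–Schwarz inequality,

$$v^2\le\frac{w'^THw'}{8k}\le\frac{1+\sum_jv_j^2}{8k}\le\frac{vV}{4k}.$$

At most $k$ of the $v_j$ are negative. Hence $c\cdot w'\ge V-2kv\ge V/2>0$, which proves the claim.

Every cut thus retains $\mathcal B$. The central-cut ellipsoid method, run with polynomial precision, can make only $O(d^2\log R)$ such cuts [17]. The algorithm must therefore stop at step 4. ∎

Trying $k_1=\dots=k_n=0,1,2,\dots$, and abandoning any run that exceeds its bound, approximates $\min_w\max_iF_i(w)$ within a factor $33d$.

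## RESULTS

### Hardness of ranking

**Theorem 2.** *Fix $0<\varepsilon<1/2$. Given $d$ and a training set with explicit lists of decoys, it is NP-hard to distinguish the following cases.*

*(Yes) Some $w$ ranks the native first in at least a fraction $1-\varepsilon$ of the complexes, and second in all the others.*

*(No) For every $w$, at least a fraction $1-\varepsilon$ of the complexes have more than $d^{1-\varepsilon}$ false positives.*

*This holds with $n\le d^\varepsilon$ complexes and with all interface properties in $\{0,1,2,3,4\}$.*

We reduce from 3-SAT. Fix an integer $s\ge\max(20,35/\varepsilon)$. After padding, the formula $\Phi$ has $T$ variables and at most $T$ clauses, and $T$ exceeds a constant depending on $s$ and $\varepsilon$. Choose primes $q$ and $Q$ with

$$T^s\le q\le2T^s,\qquad M=q^s,\qquad 2T^2M^2<Q\le4T^2M^2,$$

and let $\gamma$ generate $\mathbb F_q^\times$. All objects below have size polynomial in $T$ and are constructed deterministically in polynomial time.

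### A linear system that must spread

A *program* reads the bits $x_1,\dots,x_T$ in order. It has a fixed initial state, and its transition rule may depend on the step. We write $A(x)$ for the state of program $A$ after a prefix $x$. For a prefix of length $j$, put $f_x(Y)=\sum_{i\le j}x_iY^{i-1}$. We use three kinds of programs.

- For each $p\in\mathbb F_Q$, a *fingerprint* $A_p$, with state $f_x(p)\in\mathbb F_Q$.
- For each $y\in\mathbb F_q$, a *recorder*, with state $\big(f_x(y),f_x(\gamma y),\dots,f_x(\gamma^{s-1}y)\big)\in\mathbb F_q^s$.
- For each clause, a *checker*, whose state says whether the clause is already satisfied.

In the first two cases, reading a bit adds a known multiple of that bit to the state.

A *gadget of mass $\lambda$* has a nonnegative variable

$$\mu_j^{A,A'}(u,u',\beta)=\mu_j^{A',A}(u',u,\beta)$$

for every two distinct programs $A,A'$, step $1\le j\le T$, states $u,u'$ and bit $\beta$. It represents the mass that is in states $(u,u')$ before step $j$ and then reads $\beta$. There are three kinds of constraints.

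**(G1)** Each pair of programs carries a flow. The sum $\sum_\beta\mu_1^{A,A'}(u,u',\beta)$ equals $\lambda$ at the initial states and zero elsewhere. For $1\le j<T$, the sum $\sum_\beta\mu_{j+1}^{A,A'}(u,u',\beta)$ equals the mass that step $j$ sends to $(u,u')$.

**(G2)** The marginal $\sum_{u'}\mu_j^{A,A'}(u,u',\beta)$ is the same for all partners $A'$. We denote it by $\mu_j^A(u,\beta)$.

**(G3)** Step $T$ sends no mass to the unsatisfied state of any checker.

The gadget also has *output* variables. The output $(j,y,z)$ is constrained to equal the mass that step $j$ sends to state $z\in\mathbb F_q^s$ of recorder $y$. We call the pair $(j,y)$ a *channel*.

There are $Tq\le q^2$ channels and at most $q^{s+2}$ outputs. There are at most $3Q$ programs with at most $Q$ states each. The gadget therefore has at most $9TQ^4+q^{s+2}\le q^{9s}$ variables. All coefficients are $0$ or $\pm1$.

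**Lemma 1.** *If $\Phi$ is satisfiable, a gadget of mass 1 has a 0/1 solution with exactly one positive output in each channel. If $\Phi$ is unsatisfiable, every solution of a gadget of positive mass has at least $q^{s-2}$ positive outputs.*

*Proof.* For the first statement, send all the mass along a satisfying assignment. For the second, fix a solution with $\lambda>0$.

We construct nonnegative measures $\pi_j$ of mass $\lambda$ on $\{0,1\}^j$ and sets $G_j\subseteq\mathbb F_Q$ with $|G_j|\ge Q-2jTM^2>0$. For every $p\in G_j$ they will have two properties.

(a) The fingerprint $A_p$ is one-to-one on the support of $\pi_j$.

(b) For every program $A\ne A_p$, the mass distribution of the pair $(A_p,A)$ after $j$ steps is the image of $\pi_j$ under $x\mapsto(A_p(x),A(x))$.

We stop when $j=T$ or when the support of $\pi_j$ has at least $M$ elements. To start, let $\pi_0$ be concentrated on the empty prefix and let $G_0=\mathbb F_Q$.

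Suppose that we have not stopped at $j$. For $p\in G_j$ and $x$ in the support of $\pi_j$, define

$$\pi^p(x\beta)=\mu_{j+1}^{A_p}\big(A_p(x),\beta\big),$$

and let $\pi^p$ vanish on other prefixes. Consider any program $A\ne A_p$. By (a) and (b), the only pair of states with positive mass and first coordinate $A_p(x)$ is $(A_p(x),A(x))$. Since the variables are nonnegative, (G1) and (G2) give

$$\mu_{j+1}^{A_p,A}\big(A_p(x),A(x),\beta\big)=\pi^p(x\beta). \tag{2}$$

All other variables of this pair of programs vanish at step $j+1$.

Apply Eq. (2) with $A=A_{p'}$ for another $p'\in G_j$, and then exchange $p$ and $p'$. The two left-hand sides are the same variable, so $\pi^p=\pi^{p'}$. Call the common measure $\pi_{j+1}$. It has mass $\lambda$, and Eq. (2) shows that (b) holds after $j+1$ steps for every $p\in G_j$.

The support of $\pi_{j+1}$ has fewer than $2M$ elements. Two distinct prefixes of equal length have the same fingerprint at fewer than $T$ points. Deleting at most $2TM^2$ points from $G_j$ therefore restores (a). This completes the induction.

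If the construction reaches $j=T$, apply (b) to the checkers. By (G3), every assignment in the nonempty support of $\pi_T$ satisfies every clause, which is impossible. The construction must therefore stop at a measure $\pi_j$ supported on at least $q^s$ prefixes.

Now apply (b) to the recorders. For every such prefix $x$ and every $y$, the output

$$\big(j,\;y,\;(f_x(y),\dots,f_x(\gamma^{s-1}y))\big)$$

is positive. By Appendix A, the last component takes at least $q^{s-2}$ different values. ∎

The induction needs no sparsity assumption on the internal variables. They may therefore be numerous, as long as the outputs are few.

### Amplification

Build a tree of gadgets with $s$ levels. Each output of a gadget above the last level serves as the mass of a new gadget. The outputs on the last level are called *leaves*. A leaf is named by a sequence $c$ of $s$ channels and a sequence $z\in(\mathbb F_q^s)^s$ of recorder states. There are at most $q^{2s}$ possible $c$ and exactly $q^{s^2}$ possible $z$.

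Applying Lemma 1 level by level gives two facts.

- If $\Phi$ is satisfiable, a tree of root mass 1 has a 0/1 solution with exactly one positive leaf $(c,z_c)$ for each $c$. Gadgets of mass zero are given the zero solution.
- If $\Phi$ is unsatisfiable, a tree of positive root mass has at least $q^{s^2-2s}$ positive leaves. Some $c$ then has positive leaves for at least a fraction $q^{-4s}$ of all $z$.

Let $\mathbb K$ be the field with $q^{10s}$ elements. Take one copy of the tree for each $g\in\mathbb K$, with nonnegative root masses that sum to 1. Leaves are now triples $(g,c,z)$. Writing each equation as two inequalities, we obtain a system

$$K\xi\ge r \tag{4}$$

with all entries in $\{0,\pm1\}$.

Each tree has at most $2q^{(s+2)(s-1)}$ gadgets. The number $D$ of variables in Eq. (4) is therefore at most $q^{s^2+20s-1}$.

### From leaves to decoys

Put $e=\lceil\log_2(D+2)!\rceil$. The parameters of the potential are $\xi$ and $\delta_0,\dots,\delta_e$. Since $D+e+1\le q^{s^2+20s}$, we may add unused parameters so that

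$$d=q^{s^2+20s}.$$

The *hard* inequalities are

$$\delta_e>0,\qquad \delta_{i-1}-2\delta_i>0\quad(1\le i\le e),\qquad K\xi-\delta_0r+\delta_e\mathbf 1>0. \tag{5}$$

Each leaf also has a *soft* inequality,

$$\delta_e-\xi_{(g,c,z)}>0. \tag{6}$$

It remains to distribute these inequalities among complexes. Identify the channel sequences $c$ with distinct elements of $\mathbb K$. Since $s^2\ge20s$, we can write $z=(z_1,z_2,z_3)$ with $z_1,z_2\in\mathbb K$ and $z_3\in\mathbb F_q^{s^2-20s}$. Fix a set $\Sigma\subset\mathbb K$ of size $q^{5s}$ and put $E_\sigma(z)=z_1+\sigma z_2$.

There is one complex for each $(\sigma,t)\in\Sigma\times\mathbb K$. Its decoys are $L=\lceil q^{s^2-14s}/2\rceil$ copies of every hard inequality, together with the soft inequalities of the leaves that satisfy

$$E_\sigma(z)+gc=t. \tag{7}$$

All coefficient vectors $a$ have entries in $\{0,\pm1,\pm2\}$. Give each native the properties $(2,\dots,2)$, and each decoy the properties $(2,\dots,2)-a$. These lie in $\{0,\dots,4\}$. The choice of $s$ gives

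$$n=q^{15s}\le d^\varepsilon,\qquad L>q^{s^2-15s}=d^{1-35/(s+20)}\ge d^{1-\varepsilon}.$$

*Proof of Theorem 2.* Suppose that $\Phi$ is satisfiable, and consider the positive leaves $(c,z_c)$ of the 0/1 solution for one tree. For each $\sigma$ and each $c\ne c'$, the equation

$$E_\sigma(z_c)+gc=E_\sigma(z_{c'})+gc'$$

holds for exactly one $g$. At most $q^{9s}<|\mathbb K|$ values of $g$ are excluded in this way. Put all the root mass on a tree with a value of $g$ that is not excluded, and set $\delta_i=3^{-i}$.

All hard inequalities hold. The only violated soft inequalities are those of the leaves $(g,c,z_c)$, and no complex contains two of them. For each $\sigma$ they affect at most $q^{2s}$ of the $q^{10s}$ values of $t$. Thus every native is first or second, and all but a fraction $q^{-8s}\le\varepsilon$ are first.

Suppose now that $\Phi$ is unsatisfiable, and let $w$ be arbitrary. If $w$ violates a hard inequality, every complex has at least $L$ false positives. Otherwise $0<\delta_e/\delta_0<2^{-e}$. Let $Z$ be the set of leaves whose soft inequalities hold. The point $\xi/\delta_0$ satisfies Eq. (4), and the inequalities $-\xi_v\ge0$ for $v\in Z$, with errors smaller than $2^{-e}$. By Appendix B this combined system has an exact solution.

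In the exact solution some tree $g$ has positive root mass. There are consequently a sequence $c$ and a set $S$ of values of $z$, of density $\alpha\ge q^{-4s}$, such that every leaf $(g,c,z)$ with $z\in S$ is positive. These leaves are not in $Z$, so $w$ violates their soft inequalities.

*Claim.* For all but a fraction $4q^{-s}$ of the pairs $(\sigma,t)$, the set $S$ has density at least $\alpha/2$ in the fiber $\{z:E_\sigma(z)=t-gc\}$.

*Proof of claim.* Take $z$ uniformly at random and define

$$\phi_\sigma=\mathbb E\left[1_S\mid E_\sigma(z)\right]-\alpha .$$

This is the orthogonal projection of $1_S$ onto the mean-zero functions of $E_\sigma(z)$. For $\sigma\ne\sigma'$, the variables $E_\sigma(z)$ and $E_{\sigma'}(z)$ are independent and uniform, so these spaces of functions are orthogonal. Bessel's inequality gives $\sum_\sigma\mathbb E\,\phi_\sigma^2\le\alpha$. By Markov's inequality, the fraction of fibers with $\phi_\sigma<-\alpha/2$ is at most $4/(\alpha|\Sigma|)\le4q^{-s}$. This proves the claim.

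Each fiber has $q^{s^2-10s}$ elements. By Eq. (7), all but a fraction $4q^{-s}\le\varepsilon$ of the complexes have at least $q^{s^2-14s}/2$ false positives, and hence at least $L$. ∎

### Consequences

**Corollary.** *Fix $0<\varepsilon<1/2$. Unless P = NP, no polynomial-time algorithm for explicit training sets approximates*

1. *$\min_w\max_iF_i(w)$ within a factor $d^{1-\varepsilon}$;*
2. *$\min_w\sum_iF_i(w)$ within a factor $d^{1-\varepsilon}$; or*
3. *the largest number of complexes whose native can be placed in the top $k$, within any constant factor, for any fixed $k\ge1$.*

*Proof.* In the two cases of Theorem 2, the first optimum is at most 1 or exceeds $d^{1-\varepsilon}$. The second is at most $\varepsilon n$ or exceeds $(1-\varepsilon)nd^{1-\varepsilon}$. For large $d$, the third is at least $(1-\varepsilon)n$ or at most $\varepsilon n$, and here $\varepsilon$ may be taken arbitrarily small. ∎

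The exponent in item 1 is optimal by Theorem 1, and that in item 2 by Ref. 6. Item 2 is the problem of violating as few strict linear inequalities as possible.

Item 2 also holds for minimizing the errors of a halfspace on a labeled sample. Replace each vector $a$ by a positive example $a$ and a negative example $-a$. A halfspace with normal $w$ and any threshold can classify both correctly only if $a\cdot w>0$. With threshold zero this condition is also sufficient.

## DISCUSSION

Ravikant and Elber gave up direct optimization of the ranking because it is NP-hard. The results above measure what is lost. A guarantee on the rank is available for every complex, it is compatible with clustering, and it does not depend on the number of decoys. Its cost is a factor proportional to the number of parameters. Unless P = NP, no choice of surrogate loss, slack structure or sampling rule in a deterministic polynomial-time method can lower that exponent. The same holds for randomized methods unless NP ⊆ BPP.

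This is a cost of enriching a potential that is separate from overfitting. Additional parameters can improve the best attainable rank, but they weaken what an efficient learner can promise relative to it.

Both theorems are worst-case statements. For a few hundred parameters the bound $33dk$ is far weaker than the ranks observed in Ref. 1, and we have not tested the algorithm on proteins. Theorem 2 is asymptotic in $d$ and says nothing about a particular fixed table of contact energies. Appendix C realizes its instances by rigid bodies, but these bodies are not physical. A substantially better guarantee for real proteins must therefore use some property of real interfaces.

The gap between $d^{1-\varepsilon}$ and $d$ remains. So does the question of whether a nonlinear predictor can efficiently produce much shorter lists for new complexes, when a good linear potential exists. Theorem 2 does not rule this out.

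## APPENDIX A: COUNTING RECORDER STATES

**Lemma 2.** *Let $\mathcal F$ be a set of at least $q^s$ polynomials over $\mathbb F_q$ of degree less than $T$. Then*

$$\mathcal V=\left\{\big(f(y),f(\gamma y),\dots,f(\gamma^{s-1}y)\big):f\in\mathcal F,\ y\in\mathbb F_q\right\}$$

*has at least $q^{s-2}$ elements.*

*Proof.* Put $\kappa=\lfloor q/(sT)\rfloor$. Since $2s\le T\le q^{1/s}$, we have $\kappa^s\ge q^{s-2}$. Suppose that $|\mathcal V|<\kappa^s$. Counting coefficients gives a nonzero polynomial $W(Z_0,\dots,Z_{s-1})$, of degree less than $\kappa$ in each variable, that vanishes on $\mathcal V$.

For $f\in\mathcal F$, the polynomial $W(f(Y),\dots,f(\gamma^{s-1}Y))$ has degree less than $q$ and vanishes on $\mathbb F_q$. It is therefore zero.

Let $\zeta$ be a root of $Y^{q-1}-\gamma$ in an extension field. Then $\zeta^{q^i}=\gamma^i\zeta$, so $\zeta$ has degree $q-1\ge T$ over $\mathbb F_q$. The elements $f(\zeta)$, for $f\in\mathcal F$, are thus distinct. They satisfy $f(\zeta)^{q^i}=f(\gamma^i\zeta)$, so each is a root of

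$$U(X)=W\big(X,X^q,\dots,X^{q^{s-1}}\big).$$

Since $\kappa\le q$, distinct monomials of $W$ give distinct powers of $X$. Hence $U$ is nonzero and has degree less than $q^s$. This contradicts $|\mathcal F|\ge q^s$. ∎

## APPENDIX B: REMOVING THE TOLERANCE

**Lemma 3.** *Let $K'\xi\ge r'$ be a system in $D$ variables with all entries in $\{0,\pm1\}$. If some $\xi$ satisfies $K'\xi\ge r'-\delta\mathbf 1$ with $0\le\delta<1/(D+2)!$, then the system is feasible.*

*Proof.* Otherwise Farkas' lemma gives $y\ge0$ with $y^TK'=0$ and $y^Tr'=1$. Choose a basic solution of these $D+1$ equations. It has at most $D+1$ nonzero entries, each at most $(D+1)!$ by Cramer's rule. Then

$$0=y^TK'\xi\ge1-\delta\,(D+2)!>0,$$

a contradiction. ∎

## APPENDIX C: REALIZATION BY RIGID BODIES

Consider a contact potential as in Ref. 1, without excluded volume. A pair of particles contributes its parameter multiplied by $h(r)\in[0,1]$, where $h(0)=1$ and $h(r)=0$ for $r\ge R_{\max}$.

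Let the ligand be a single particle, so that a pose is described by its position. For each complex of Theorem 2, the receptor has one site for the native and one for each decoy, spaced at least $5R_{\max}$ apart. A site consists of coincident particles of $d$ types, with multiplicities given by its interface properties, and one particle of an additional type. Only $d+1$ pair parameters occur. Every position farther than $R_{\max}$ from the native site is a decoy. We cluster at threshold $\rho=2R_{\max}$.

In the Yes case, choose the additional parameter so that the native score is positive. A false positive must then lie within $R_{\max}$ of a site whose inequality is violated. There is at most one such site, and so at most one cluster.

In the No case, every site whose inequality is violated is itself a false positive, and no cluster contains two sites. The gap of Theorem 2 therefore persists when all positions of the ligand are searched and the predictions are clustered.

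## REFERENCES

1. D. V. S. Ravikant and R. Elber, "Energy design for protein-protein interactions," J. Chem. Phys. (2011), doi:10.1063/1.3615722.
2. I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun, J. Mach. Learn. Res. **6**, 1453 (2005).
3. K. U. Höffgen, H. U. Simon, and K. S. Van Horn, J. Comput. Syst. Sci. **50**, 114 (1995).
4. P. Kar, H. Narasimhan, and P. Jain, "Surrogate functions for maximizing precision at the top," arXiv:1505.06813.
5. S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili, "List online classification," arXiv:2303.15383.
6. E. Amaldi and V. Kann, Theor. Comput. Sci. **209**, 237 (1998).
7. S. Arora, L. Babai, J. Stern, and Z. Sweedyk, J. Comput. Syst. Sci. **54**, 317 (1997).
8. I. Dinur and S. Safra, Inf. Process. Lett. **89**, 247 (2004).
9. V. Guruswami and P. Raghavendra, SIAM J. Comput. **39**, 742 (2009).
10. V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami, SIAM J. Comput. **39**, 606 (2009).
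11. V. Guruswami and A. Rudra, IEEE Trans. Inf. Theory **54**, 135 (2008).
12. V. Guruswami, C. Umans, and S. Vadhan, J. ACM **56**(4), 20 (2009).
13. L. Barto and M. Kozik, "Combinatorial gap theorem and reductions between promise CSPs," Proc. SODA (2022).
14. OpenAI, announcement of polynomial-factor hardness for the closest vector problem (2026); cited from memory.
15. Y. Cherapanamjeri, "Computing approximate centerpoints in polynomial time," Proc. FOCS (2024).
16. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," Proc. ITCS (2015).
17. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988), Chap. 3.
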